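# How Many Newton Agents Are Enough? Round Complexity of Hybrid Distributed Optimization for Quadratics with Similar Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a network can gain when only some of its agents can take Newton-type steps, as in the DISH framework of Niu and Wei. We study high-dimensional quadratic problems whose local Hessians have condition number at most $\kappa$ and are within a factor $\tau$ of one another. For every network and every set of Newton agents, we prove a lower bound on the number of rounds. It covers all randomized methods that access the Hessians through gradient-type and Newton-type queries, with unrestricted messages. A nested method matches it, up to constants and a constant rescaling of $\tau$, on well-spread networks with balanced Newton agents. For example, on a line of $n\ge\tau^2$ agents with $\kappa\ge n^2\tau$ and $K\ge1$ optimally placed Newton agents, the number of rounds per digit of accuracy has order
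$$n\big(\sqrt\tau+\min\{\tau^{5/6}K^{-1/3},\ \tau^{6/7}K^{-3/7}\}\big).$$
Thus order $\tau^{5/6}$ Newton agents are necessary and sufficient to match an all-Newton line. With no Newton agent the order is $\sqrt{\kappa\tau}$, so the optimal guarantees of gradient sliding do not extend from additive to multiplicative similarity.

## I. Introduction

In many multi-agent systems, a few agents can solve a local linear system in the time the others need for a gradient. Let $\mathcal G$ be a connected undirected network on the agents $\mathcal N=\{1,\dots,n\}$, with $n\ge2$ and diameter $D$. The agents solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^\top H_ix-c_i^\top x. \tag{1}$$
The $K$ agents in a set $S$ are *Newton agents*, and the others are *gradient agents*.

Niu and Wei [1] introduced DISH for such systems. They prove linear convergence for every mix of update types, at a rate governed by the weakest updates. They also argue that Newton-type updates are effective when the local Hessians are similar, and their experiments tend to improve as $K$ grows. This leaves open what speedup is possible, and how it depends on the number and location of the Newton agents.

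We study this question for all methods, under the condition $H_i\preceq\tau H_{i'}$. The condition is invariant under a common change of variables. In the least squares experiment of [1], for instance, the feature scaling makes $\kappa$ large, while $\tau$ is bounded independently of the scaling.

The answer depends on how many agents lie within each distance of $S$. A Newton agent can improve its preconditioner with the data of nearby gradient agents, but it must wait for their replies. We show that the right way to balance these effects is a hierarchy of nested neighborhoods.

**Related Works.** The extended version [2] of [1] treats more general update directions and proves upper bounds. Lower bounds for distributed methods go back to Arjevani and Shamir [3], who split Nesterov's tridiagonal quadratic between two groups of agents and allow local Hessian inverses. Scaman et al. [4] place the two groups far apart. That instance is the first level of our construction, and it gives the all-Newton term of our bound. It cannot separate Newton agents from gradient agents. Recent lower bounds concern nonuniform convexity [5] and capped participation [6].

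Similar Hessians are exploited by DANE [7], DiSCO [8], GIANT [9] and SPAG [10]. In our setting, accelerated preconditioning by one local Hessian gives $O(D\tau)$ rounds per digit. Averaging the inverses of all $n$ Hessians gives $O(D\sqrt\tau)$. Under the additive condition $\|H_i-H_{i'}\|\le\delta$, with $H_i\succeq I$ and $\delta\ge1$, the gradient sliding method of Kovalev et al. [11] needs only $O(D\sqrt\delta+\sqrt\kappa)$ rounds per digit and no Newton agent.

We borrow two tools. Recursive Chebyshev preconditioning is classical [12]. Random rotations of matrices with repeated eigenvalues are used for randomized lower bounds in [13]; see [14], [15] for linear systems with a single matrix. We know of no earlier lower bound that depends on the placement of the Newton agents.

**Contributions.**

- We prove a lower bound for every network and Newton set, valid for randomized methods in the query model of Section II.
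- We give a deterministic method with $O(d)$-size messages whose upper bound has the same form.
- We determine the complexity up to constants for well-spread networks without Newton agents, for networks of bounded diameter, and for long lines with the best placement.

**Notations.** We write $\|x\|_H^2=x^\top Hx$ and use $\operatorname{dist}$ for the hop distance in $\mathcal G$. We set $\delta_i=\operatorname{dist}(i,S)$, which is infinite if $S=\emptyset$. The span of the first $k$ coordinate vectors is $E_k$. Logarithms are natural.

## II. Preliminaries

This section defines the problem class, the methods, and the network quantities in our bounds.

**Problems and Methods.** Let $H=\frac1n\sum_iH_i$, $c=\frac1n\sum_ic_i$ and $x^*=H^{-1}c$.

**Assumption 1.** For all $i,i'\in\mathcal N$, we have $I\preceq H_i\preceq\kappa I$ and $H_i\preceq\tau H_{i'}$, where $34\le\tau\le\kappa$.

**Assumption 2.** Agent $i$ knows $\mathcal G,S,\kappa,\tau$ and $c_i$, and may use shared randomness. In each round it makes one query and then sends arbitrary messages to its neighbors.

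- (a) A gradient agent chooses any $z\in\mathbb R^d$ and receives $H_iz$.
- (b) A Newton agent chooses any $z\in\mathbb R^d$ and any scalar function $\phi$, and receives $\phi(H_i)z$.

Part (b) includes the primal update matrix $(H_i+\mu I)^{-1}$ and the dual update matrix $H_i+\mu I$ of DISH. One DISH iteration therefore takes a constant number of rounds, however the agents in $S$ switch between the two update types. We make no linear span assumption. The Hessians are available only through queries, so an agent cannot read off its Hessian and broadcast it.

Let $T_\varepsilon$ be the least $T$ such that, in every dimension, some $T$-round method has the following guarantee. On every instance satisfying Assumption 1, with probability at least $1/2$, all agents output points with $\|x_i-x^*\|_H\le\varepsilon\|x^*\|_H$.

**Network Quantities.** Let $\Delta$ be the largest distance between two disjoint sets of $\lceil n/4\rceil$ agents. Then $1\le\Delta\le D$.

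Fix any vertex-disjoint trees $\mathcal T_v\subseteq\mathcal G$ rooted at the agents $v\in S$. Let $\mathcal T_v(r)$ be the set of agents of depth at most $r$ in $\mathcal T_v$. Define the coverage profiles
$$p(r)=\frac{|\{i:\delta_i\le r\}|}{n},\qquad \underline p(r)=\frac Kn\min_{v\in S}|\mathcal T_v(r)|.$$
We have $\underline p\le p$, with equality for one Newton agent and a breadth-first tree. We call a network *well-spread* if $\Delta=\Omega(D)$, and a Newton set *balanced* if $\underline p=\Omega(p)$.

A *schedule from $L$* is a sequence of integers $L=r_1\ge\dots\ge r_J\ge1$, followed by $r_{J+1}=0$. Its length $J\ge1$ is arbitrary. For $\sigma\ge1$, let
$$\Phi(L,p,\sigma)=\min_{\text{schedules from }L}\ \max_{1\le j\le J}\ r_j\sqrt{\sigma^j\min\{\sigma,1/p(r_{j+1})\}}. \tag{2}$$
We set $\Phi=\infty$ if $S=\emptyset$.

We use the standard guarantee for the preconditioned Chebyshev iteration [16, Ch. 12].

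**Lemma 1.** *Let $G,P\succ0$ satisfy $aG^{-1}\preceq P\preceq a'G^{-1}$ for known $a,a'>0$, and let $0<\eta\le1/2$. With $O(\sqrt{a'/a}\log(1/\eta))$ products by $G$ and $P$, the Chebyshev iteration applies a fixed symmetric matrix $X$ with $(1-\eta)G^{-1}\preceq X\preceq(1+\eta)G^{-1}$. In particular, $\|Xz-G^{-1}z\|_G\le\eta\|G^{-1}z\|_G$ for all $z$.*

## III. Algorithm

### A. Nested Neighborhoods of the Newton Agents

Let $S\ne\emptyset$, and fix a schedule from $D$. Put $\beta_1=1$. For $2\le j\le J+1$, put $\beta_j=\min\{\tau,1/\underline p(r_j)\}$, and let $G_{v,j}$ be the average of the $H_i$ over $\mathcal T_v(r_j)$. Define
$$R_{v,j}=\sum_{l=j}^{J+1}2^{1-l}G_{v,l}/\beta_l .$$
A product by $R_{v,j}$ takes $O(r_j+1)$ rounds inside $\mathcal T_v$. The last matrix $R_{v,J+1}$ is a multiple of $H_v$.

> **Algorithm 1: Nested hybrid method**
>
> 1. $\mathrm{Solve}(v,J+1,z)$ returns $R_{v,J+1}^{-1}z$ by one Newton query.
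> 2. For $2\le j\le J$, $\mathrm{Solve}(v,j,z)$ applies Lemma 1 to $z$, with $G=R_{v,j}$, $P=\mathrm{Solve}(v,j+1,\cdot)$ and $\eta=1/2$.
> 3. One agent gathers $c$ and applies Lemma 1 to it, with $G=H$, $P=\frac1K\sum_{v\in S}\mathrm{Solve}(v,2,\cdot)$ and $\eta=\varepsilon$. It then broadcasts the result.

The trees work in parallel, and Step 3 uses a breadth-first spanning tree. Every message is a single vector. The next lemma supplies the spectral bounds for these calls.

**Lemma 2.** *Under Assumption 1, for $v\in S$ and $2\le j\le J$,*
$$H^{-1}\preceq\frac1K\sum_{v\in S}R_{v,2}^{-1}\preceq2\tau\beta_2H^{-1},\qquad R_{v,j+1}\preceq R_{v,j}\preceq\frac{3\tau\beta_{j+1}}{\beta_j}R_{v,j+1}.$$

### B. Relation to Existing Methods

For $J=1$, Algorithm 1 averages the inverse Hessians of the Newton agents. This is server preconditioning [8], [10] when $K=1$, and the harmonic mean of [7], [9] when $K=n$. The gains over those methods come from $J\ge2$.

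The cost of Algorithm 1 does not depend on $\kappa$. For comparison, DISH performs
$$x_i^+=x_i-a_iP_i\big(\nabla f_i(x_i)+[W\lambda+\mu Wx]_i\big),\qquad \lambda_i^+=\lambda_i+b_iQ_i[Wx]_i.$$
Here $W\succeq0$ acts across the agents and has kernel $\operatorname{span}\{\mathbf 1\}$. The update matrices are $P_i\in\{I,(H_i+\mu I)^{-1}\}$ and $Q_i\in\{I,H_i+\mu I\}$. With fixed types, its cost grows with $\kappa$ even for identical Hessians.

**Proposition 1.** *Let $K<n$, $H_i=\operatorname{diag}(1,\kappa)$ and $c_i=0$. Suppose the update types are fixed in time, with $P_i=I$ outside $S$. For all $a_i,b_i>0$ and $\mu\ge0$, some initialization of DISH gives*
$$\limsup_{t\to\infty}\|x^t\|^{1/t}\ge1-\frac{8n^3}{(n-K)^2\kappa}.$$

## IV. Theoretical Complexity

This section states the main theorem and reduces its lower bound to three propositions. The appendices contain the full proofs.

**From Methods to Walks.** Let $A_1,\dots,A_n$ be positive definite $N\times N$ matrices with average $\bar A$. Let $y\ne0$ satisfy $\bar Ay\in E_1$. Suppose that nondecreasing maps $\pi_i$ on $\{1,\dots,N\}$ satisfy $\pi_i(k)\ge k$ and $A_iE_k\subseteq E_{\pi_i(k)}$. For $i\in S$, suppose also that $\phi(A_i)E_k\subseteq E_{\pi_i(k)}$ for all $\phi$.

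A *walk* is a sequence of agents in which consecutive terms are equal or adjacent. It carries a *position*, and a step at agent $i$ changes the position from $k$ to $\pi_i(k)$.

**Lemma 3.** *Suppose that every $T$-step walk from position $1$ ends at a position at most $k^*$. Let $d=4(nT+1)N^2$. For every $T$-round method in dimension $d$, there is an instance with $H_i=O(A_i\otimes I)O^\top$ and $O$ orthogonal on which, with probability at least $2/3$,*
$$\frac{\|x_1-x^*\|_H}{\|x^*\|_H}\ge\frac12\min_{x\in E_{k^*}}\frac{\|x-y\|_{\bar A}}{\|y\|_{\bar A}}.$$

**The Hard Instance.** Put $\sigma=\tau/34$. The parameters are $h\ge1$, integers $\Delta=r_1\ge\dots\ge r_J\ge1$, numbers $g_i\ge1$ for $i\in\mathcal N$, and a large integer $Z$. Write
$$\Lambda=h\Delta,\qquad u_j=\lceil r_{j-1}/r_j\rceil,\qquad \nu_1=1,\qquad\nu_j=u_2\cdots u_j.$$

We build a weighted graph whose vertices are the coordinates. Start with a path on *hubs* $0,\dots,Z$, and call its edges *level-1 links*. For $j=2,\dots,J$, join the ends of each level-$(j-1)$ link by a new path, called its *bypass*. The bypass consists of $u_j$ consecutive *level-$j$ units*. Each unit is a *wire* of $r_j$ edges followed by one *level-$j$ link*.

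```
o----------------------- level-(j-1) link -----------------------o
 \                                                              /
  -o-o-o--[level-j link]--o-o-o-o--[level-j link]-- ... --------
   wire                    wire
```

Number the coordinates from left to right, inserting each bypass in path order between the ends of its link. Hub $0$ is coordinate $1$.

Each edge $e$ has a conductance $w_e$ and a mass $m_e$. A level-$j$ link has
$$w_j=h^2\nu_j(16\sigma)^{1-j},\qquad m_j=2^{1-j}/\nu_j .$$
An edge of a level-$j$ wire has conductance $r_jw_j$ and mass $m_j/r_j$. Define the diagonal matrix $M\succ0$ by $x^\top Mx=\sum_{e=\{k,l\}}m_e(x_k^2+x_l^2)$.

Choose sets $U,V$ of $\lceil n/4\rceil$ agents at distance $\Delta$, and distribute the edges as follows.

- Every agent holds all wires.
- The level-1 links are held alternately by all agents of $U$ and by all agents of $V$.
- For $j\ge2$, agent $i$ holds the level-$j$ links exactly when $\delta_i\ge r_j$.

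Let $\mathcal L_i$ be the weighted Laplacian of the edges held by $i$, and set
$$A_i=g_iM+\mathcal L_i,\qquad \bar g=\tfrac1n\textstyle\sum_ig_i. \tag{3}$$
Let $y$ minimize $y^\top\bar Ay$ among vectors equal to $1$ at hub $0$. Then $\bar Ay\in E_1$.

The bypasses make the agents similar, since an agent that lacks a link may hold a weaker path in its place. They are also slow to traverse. A wire can be skipped by a Newton query, but the link after it is held only by agents far from $S$. Agents near $S$ lack several levels and compensate with a larger $g_i$. If there are few such agents, this barely affects $\bar A$.

**Main Result.** Define
$$\Psi(L,p,\sigma')=L\sqrt\tau+\min\big\{L\sqrt\kappa,\ \sqrt{\kappa\tau},\ \Phi(L,p,\sigma')\big\}.$$

**Theorem 1 (Round Complexity of Hybrid Networks).** *There are absolute constants $C\ge1$ and $\varepsilon_0>0$ with the following property. Under Assumptions 1 and 2, for every network, every $S\subseteq\mathcal N$, every choice of the trees and every $0<\varepsilon\le\varepsilon_0$,*
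$$\frac1C\,\Psi(\Delta,p,\tau/34)\ \le\ \frac{T_\varepsilon}{\log(1/\varepsilon)}\ \le\ C\,\Psi(D,\underline p,C\tau).$$
*The upper bound is attained by a deterministic method with $O(d)$-size messages.*

*Proof Sketch of Theorem 1.* The upper bound follows from Lemmas 1 and 2. The lower bound has four steps.

*Step 1: Choosing the Parameters.* We use the radii at which a greedy search for a schedule of cost $\Lambda$ gets stuck.

**Proposition 2.** *Suppose that $\Lambda=\Delta\sqrt\sigma$, or that*
$$\Delta\le\Lambda<\Lambda^*:=\min\{\tfrac12\Delta\sqrt\kappa,\ \tfrac12\sqrt{\kappa\sigma},\ \Phi(\Delta,p,\sigma)\}.$$
*Then $J$, the $r_j$ and the $g_i$ can be chosen so that $\bar g\le3$ and, for every $Z$, the matrices $M^{-1/2}A_iM^{-1/2}$ satisfy Assumption 1.*

*Step 2: Bounding the Decay of the Solution.* The solution needs order $h$ hubs to decay by a constant factor.

**Proposition 3.** *Let $\bar g\le3$ and fix an integer $s\ge0$. For all large $Z$, every $x$ that vanishes beyond hub $s$ satisfies $\|x-y\|_{\bar A}\ge\frac12e^{-9(s+1)/h}\|y\|_{\bar A}$.*

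*Step 3: Bounding the Progress of a Walk.* An edge $\{l,l'\}$ *crosses* $k$ if $l\le k<l'$. For a gradient agent $i$, let $\pi_i(k)$ be the largest endpoint of an edge of $i$ crossing $k$, or $k$ if there is none. For a Newton agent, let $\pi_i(k)$ be the least $k'\ge k$ crossed by no edge of $i$. Then $A_i$ is block diagonal with a split after $k'$, so these maps meet the conditions of Lemma 3.

**Proposition 4.** *A $T$-step walk from position $1$ does not pass hub $2\lceil T/\Delta\rceil$.*

*Step 4: Combining the Bounds.* By Lemma 3, the relative error after $T$ rounds is at least a constant times $e^{-18T/\Lambda}$. ∎

The two sides of Theorem 1 are close when $\Delta\ge D/a$ and $\underline p\ge p/a$. For $\sigma>1$, an optimal schedule in the lower bound has $\sigma^{J/2}\le\Phi\le\Delta\sigma$, so $J\le2+2\log D/\log\sigma$. Reusing it with $r_1=D$ shows that the two sides differ by a factor $O(a^{3/2}(34C)^{(J+1)/2})$. This is a constant if $a$ is bounded and $D$ is polynomial in $\sigma$. In the following cases no polynomial bound on $D$ is needed.

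**Corollary 1.** *Under the conditions of Theorem 1, $T_\varepsilon/\log(1/\varepsilon)$ has the following order.*

*(a) If $S=\emptyset$ and $\Delta=\Omega(D)$, the order is $D\sqrt\tau+\sqrt\kappa\,\min\{D,\sqrt\tau\}$.*

*(b) If $D=O(1)$ and $K\ge1$, then for every placement the order is $\min\{\sqrt\kappa,\ \tau,\ \sqrt{\tau n/K}\}$.*

*(c) On a line of $n\ge\tau^2$ agents, with the best placement of $K\ge1$ Newton agents, the order is*
$$n\sqrt\tau+\min\big\{\sqrt{\kappa\tau},\ n\tau^{5/6}K^{-1/3},\ n\tau^{6/7}K^{-3/7}\big\}.$$

## V. Examples

*Setup 1: A Long Line.* For $n\ge\tau^2$ and $\kappa\ge n^2\tau$, Corollary 1 gives four regimes.

| Newton agents | Rounds per digit | Optimal method |
|---|---|---|
| $K=0$ | $\sqrt{\kappa\tau}$ | local solves by gradient steps |
| $1\le K\le\tau^{1/4}$ | $n\tau^{5/6}K^{-1/3}$ | Algorithm 1 with $J=2$ |
| $\tau^{1/4}\le K\le\tau^{5/6}$ | $n\tau^{6/7}K^{-3/7}$ | Algorithm 1 with $J=3$ |
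| $\tau^{5/6}\le K\le n$ | $n\sqrt\tau$ | the same, using $\lfloor\tau^{5/6}\rfloor$ Newton agents |

The first row rules out a bound $O(D\sqrt\tau+\sqrt\kappa)$ for gradient methods, which would be the multiplicative analogue of [11]. A single Newton agent removes the dependence on $\kappa$, and it beats the $n\tau$ rounds of server preconditioning.

*Setup 2: A Dense Network.* Let $D=O(1)$ and $\kappa\ge\tau^2$. Dense random graphs, the kind used in [1], have bounded diameter with high probability. Here placement affects only constants. The order stays at $\tau$ for $1\le K\le n/\tau$ and then falls as $K^{-1/2}$. In contrast to the line, all-Newton speed requires a constant fraction of Newton agents.

## VI. Final Remarks and Future Work

For quadratics with similar Hessians, we have bounded the value of Newton agents in terms of how they cover the network. The lower bounds also apply to any function class containing these quadratics, in the same query model.

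Three questions remain. Our upper bounds are proved only for quadratics. For unbalanced Newton sets, or when $\Delta\ll D$, the two sides of Theorem 1 can differ. Finally, Algorithm 1 needs trees and nested loops, and we do not know whether a single-loop method as simple as DISH can attain its rates.

## Appendix I: Proof of Lemmas

### A. Proof of Lemma 2

Any two averages $G,G'$ of local Hessians satisfy $G\preceq\tau G'$. Since the trees are disjoint, we also have $\frac1K\sum_vG_{v,l}\preceq H/\underline p(r_l)$. Hence $\frac1K\sum_vG_{v,l}\preceq\beta_lH$, and so $\frac1K\sum_vR_{v,2}\preceq H$.

Operator convexity of the inverse now gives $\frac1K\sum_vR_{v,2}^{-1}\succeq H^{-1}$. The upper bound follows from $R_{v,2}\succeq G_{v,2}/(2\beta_2)\succeq H/(2\tau\beta_2)$.

For the second claim,
$$0\preceq R_{v,j}-R_{v,j+1}=\frac{2^{1-j}}{\beta_j}G_{v,j}\preceq\frac{2^{1-j}\tau}{\beta_j}G_{v,j+1}\preceq\frac{2\tau\beta_{j+1}}{\beta_j}R_{v,j+1},$$
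and $\tau\beta_{j+1}/\beta_j\ge1$. ∎

### B. Proof of Lemma 3

Let $q=nT+1$ and $m=4qN$, so that $\mathbb R^d=\mathbb R^N\otimes\mathbb R^m$. Fix a unit vector $\xi\in\mathbb R^m$. Draw $O$ from the Haar measure and set $c_i=O(\bar Ay\otimes\xi)$ for all $i$. Then $x^*=O(y\otimes\xi)$. By Fubini's theorem, it suffices to prove the probability bound over $O$ for a deterministic method.

*Ordering the queries.* Define $k_i^0=1$ and $k_i^t=\max_{\operatorname{dist}(i,i')\le1}\pi_{i'}(k_{i'}^{t-1})$. Each $k_i^t$ is the final position of a $t$-step walk, so $k_i^t\le k^*$ for $t\le T$.

Give the query of agent $i$ in round $t$ the label $k_i^{t-1}$. This query depends only on $c$ and on the answers to queries $(i',t')$ with $t'<t$ and $\operatorname{dist}(i,i')\le t-t'$. Each of these satisfies
$$\pi_{i'}(k_{i'}^{t'-1})\le k_i^{t-1}. \tag{4}$$
Sort the queries by label, breaking ties by round. Append the output $x_1$ with label $k^*$. We obtain vectors $z_1,\dots,z_q$ with labels $\ell_1\le\dots\le\ell_q$, and each comes after every query on which it depends.

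*Sampling $O$ gradually.* Let $\omega_1,\dots,\omega_q$ be independent standard Gaussian vectors in $\mathbb R^N\otimes\mathbb R^m$. Each has $N$ blocks in $\mathbb R^m$. Let $Y_a$ be the span of all blocks of $\omega_1,\dots,\omega_a$, with $Y_0=\{0\}$. We couple $O$ with these vectors so that
$$O^\top z_a\in E_{\ell_a}\otimes\xi+\mathbb R^N\otimes Y_a\qquad(1\le a\le q). \tag{5}$$

At stage $a$, reveal $O$ on $X_a=E_{\ell_a}\otimes\xi+\mathbb R^N\otimes Y_{a-1}$. By induction, $X_a$ contains every vector whose image was revealed earlier. It also contains $O^\top c$.

An answer on which $z_a$ depends has the form $O(\phi(A_{i'})\otimes I)O^\top z_{a'}$ with $a'<a$. The vector $(\phi(A_{i'})\otimes I)O^\top z_{a'}$ is known, and it lies in $X_a$ by (4) and (5). Therefore $z_a$ is determined.

Given everything revealed, $O$ is a uniformly random isometry from $X_a^\perp$ onto $(OX_a)^\perp$. If $z_a$ has a nonzero component in $(OX_a)^\perp$, the preimage of that component thus has a uniform direction in $X_a^\perp$. We take this direction to be that of the projection of $\omega_a$ onto $X_a^\perp$. The unrevealed part of $O$ remains uniform, and $O^\top z_a\in X_a+\mathbb R\omega_a$. This proves (5).

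*The error.* Let $\Pi$ be the orthogonal projection onto $Y_q^\perp$. By (5), there is $x\in E_{k^*}$ with
$$(I\otimes\Pi)O^\top(x_1-x^*)=(x-y)\otimes\Pi\xi.$$
Since $I\otimes\Pi$ commutes with $\bar A\otimes I$, we get $\|x_1-x^*\|_H\ge\|x-y\|_{\bar A}\|\Pi\xi\|$.

The subspace $Y_q$ is uniformly random of dimension $m/4$, so $\mathbb E[1-\|\Pi\xi\|^2]=1/4$. By Markov's inequality, $\|\Pi\xi\|\ge1/2$ with probability at least $2/3$. Finally, $\|x^*\|_H=\|y\|_{\bar A}$. ∎

## Appendix II: Proof of Propositions

### A. Proof of Proposition 1

The two coordinates decouple. Consider the one with curvature $\chi\in\{1,\kappa\}$, where $P_i$ and $Q_i$ are positive scalars. Factor $W\operatorname{diag}(b_iQ_i)W=Y^\top Y$ with $Y\in\mathbb R^{(n-1)\times n}$, and write $W\lambda=Y^\top\psi$. The pair $(x,\psi)$ evolves by the matrix $I-\mathcal J_\chi$, where
$$\mathcal J_\chi=\begin{pmatrix}\operatorname{diag}(a_iP_i)&0\\0&I\end{pmatrix}\mathcal E,\qquad \mathcal E=\begin{pmatrix}\chi I+\mu W&Y^\top\\-Y&0\end{pmatrix}.$$
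Since $Y^\top$ is injective, every eigenvector has a nonzero $x$-part. It therefore suffices to bound the spectral radius in one coordinate.

If $I-\mathcal J_\kappa$ has spectral radius above $1$, we are done. Otherwise $\kappa\sum_{i\notin S}a_i\le\operatorname{tr}\mathcal J_\kappa\le4n$. By Cauchy–Schwarz, $\sum_{i\notin S}1/a_i\ge(n-K)^2\kappa/(4n)$.

Now take $\chi=1$. The upper left block of $\mathcal E^{-1}$ is $\mathbf 1\mathbf 1^\top/n$. All diagonal entries of $\mathcal E^{-1}$ are nonnegative, because $\mathcal E+\mathcal E^\top\succeq0$. Thus $\operatorname{tr}\mathcal J_1^{-1}\ge(n-K)^2\kappa/(4n^2)$. One of the $2n-1$ eigenvalues of $\mathcal J_1$ must then have modulus at most $8n^3/((n-K)^2\kappa)$. ∎

### B. Proof of Proposition 2

We must show that $M\preceq A_i\preceq\kappa M$ and $A_{i'}\preceq\tau A_i$. Since $(x_k-x_l)^2\le2(x_k^2+x_l^2)$, we have the following fact:

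$$\text{a set of edges with } w_e/m_e\le\rho \text{ has Laplacian at most } 2\rho M. \tag{6}$$

If $\Lambda=\Delta\sqrt\sigma$, take $J=1$ and $g_i=1$. Then $M\preceq A_i\preceq(1+2\sigma)M\preceq\tau M$, which suffices. From now on, let $\Delta\le\Lambda<\Lambda^*$ and write $\theta_j=\Lambda^2/(r_j^2\sigma^j)$.

*The radii.* If $S=\emptyset$, take $J=2$ and $r_1=r_2=r_3=\Delta$. Otherwise put $\beta(r)=\min\{\sigma,1/p(r)\}$ and start from $r_1=\Delta$. Let $r_{j+1}$ be the least $r\in\{0,\dots,r_j-1\}$ with $\beta(r)\le\theta_j$. If there is none, let $r_{j+1}=r_j$. In that case $\theta_{j+1}\le\theta_j$, so the sequence stays constant from then on.

If the sequence reached $0$, every step would be a strict decrease with $\beta(r_{j+1})\le\theta_j$. It would then be a schedule whose terms in (2) are all at most $\Lambda$, contrary to $\Lambda<\Phi$.

We can therefore choose $J\ge2$ with $r_{J+1}=r_J\ge1$. By construction,
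$$\theta_j<\min\{\sigma,\ 1/p(r_{j+1}-1)\}\qquad(1\le j\le J). \tag{7}$$

*The numbers $g_i$.* Let
$$g_i=\max\big(\{1\}\cup\{2^{1-j}\theta_j:\ 1\le j\le J,\ \delta_i<r_{j+1}\}\big).$$
If $S=\emptyset$, all $g_i$ equal $1$. Otherwise (7) gives $g_i\le\sigma$ and
$$\bar g\le1+\sum_j2^{1-j}\theta_j\,p(r_{j+1}-1)\le3.$$

*The condition number.* Since $u_j\le2r_{j-1}/r_j$, we have $\nu_j\le2^{j-1}\Delta/r_j$. Hence
$$\frac{w_j}{m_j}=h^2\nu_j^2(8\sigma)^{1-j}\le\frac{\Lambda^2}{r_j^2}(2\sigma)^{1-j}=2^{1-j}\sigma\theta_j. \tag{8}$$
For a wire edge, the ratio is $r_j^2$ times larger, and wires occur only for $j\ge2$. Every ratio is thus at most $\max\{h^2,\Lambda^2/(2\sigma)\}\le\kappa/4$. By (6), $M\preceq A_i\preceq(\sigma+\kappa/2)M\preceq\kappa M$.

*Similarity.* Let $B_j$ and $F_j$ be the Laplacians of the level-$j$ links and wires. The bypass of a level-$j$ link has total resistance $\sum_e1/w_e=2u_{j+1}/w_{j+1}=32\sigma/w_j$. Cauchy–Schwarz along each bypass gives
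$$B_j\preceq32\sigma(F_{j+1}+B_{j+1})\qquad(j<J). \tag{9}$$
Fix an agent $i$, and divide the levels into three groups.

- Levels with $\delta_i<r_{j+1}$. By (8), their links have ratio at most $\sigma g_i$. By (6), their $B_j$ sum to at most $2\sigma g_iM$.
- Levels $j<J$ with $\delta_i\ge r_{j+1}$. Agent $i$ holds level $j+1$, so by (9) their $B_j$ sum to at most $32\sigma\mathcal L_i$.
- Level $J$, if $\delta_i\ge r_{J+1}=r_J$. Agent $i$ holds these links, because $J\ge2$.

The last group and all the wires together contribute at most $\mathcal L_i$. Hence, for every $i'$,
$$A_{i'}\preceq\sigma M+\sum_jF_j+\sum_jB_j\preceq3\sigma g_iM+33\sigma\mathcal L_i\preceq\tau A_i.\qquad∎$$

### C. Proof of Proposition 3

A *cell* is a level-1 link together with all edges built under it. The form $x^\top\bar Ax$ is a sum of $Z$ identical cell forms, because $|U|=|V|$. Each cell form is a Laplacian plus a positive diagonal, and its level-1 link has conductance at least $h^2/4$. The edge masses in a cell sum to $1+2\sum_{j=2}^J2^{1-j}\le3$. So the cell form is at most $6\bar g\le18$ at the all-ones vector.

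Minimize a cell form over its interior coordinates, with values $z,z'$ at its two hubs. The interior block is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The Schur complement therefore has positive row sums and an off-diagonal entry at most $-h^2/4$. The reduced form is
$$\gamma(z-z')^2+\alpha z^2+\alpha'z'^2,\qquad\gamma\ge h^2/4,\quad\alpha,\alpha'>0,\quad\alpha+\alpha'\le18.$$

Let $\Gamma_t$ be the least energy of $t$ consecutive cells when the first hub has value $1$. Then $\Gamma_0=0$ and
$$\Gamma_{t+1}=\min_z\big\{\gamma(1-z)^2+\alpha+(\alpha'+\Gamma_t)z^2\big\}=\alpha+\gamma(1-\zeta_t),$$
where the minimizer is $\zeta_t=\gamma/(\gamma+\alpha'+\Gamma_t)$. The sequence $\Gamma_t$ is nondecreasing and bounded, so it has a positive limit, and $\zeta_t\to\zeta\in(0,1)$. Passing to the limit in the two identities gives
$$(\log\zeta)^2\le\zeta+\zeta^{-1}-2=(\alpha+\alpha')/\gamma\le72/h^2.$$
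Thus $\zeta\ge e^{-9/h}$.

We have $\|y\|_{\bar A}^2=\Gamma_Z$, and the value of $y$ at hub $s+1$ is $\zeta_{Z-1}\cdots\zeta_{Z-s-1}$. The vector $x$ vanishes on all cells from that hub onward. Therefore
$$\frac{\|x-y\|_{\bar A}^2}{\|y\|_{\bar A}^2}\ge\frac{\Gamma_{Z-s-1}}{\Gamma_Z}(\zeta_{Z-1}\cdots\zeta_{Z-s-1})^2.$$
The right side tends to $\zeta^{2(s+1)}$ as $Z\to\infty$. ∎

### D. Proof of Proposition 4

Consider a level-$j$ unit with first coordinate $a$ and last coordinate $b$. Its *ancestors* are the links of levels $1,\dots,j-1$ under which it was built. The nested numbering has two consequences.

- (i) For $a\le k<a+r_j$, the only edges crossing $k$ are the ancestors and the wire edge $\{k,k+1\}$.
- (ii) Every edge crossing $b-1$ is an ancestor, or a link of level at least $j$ that ends at $b$.

**Claim.** *Suppose a walk starts at a position at most $a$, visits no agent holding an ancestor, and stops when it first reaches a position at least $b$. Then it ends exactly at $b$ and has at least $r_j$ steps.*

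By (ii), a gradient step from below $b$ ends at or before $b$. A Newton agent holds no link of level at least $2$, so its step from below $b$ ends below $b$. This proves the first assertion.

For the second, we use downward induction on $j$ and distinguish three cases.

1. *The walk visits no Newton agent.* By (i), a step from $k<a+r_j$ ends at or before $\max\{a,k+1\}$. The wire alone takes $r_j$ steps.
2. *The walk visits a Newton agent and a holder of the level-$j$ links.* These two agents are at distance at least $r_j$.
3. *The walk visits no holder of the level-$j$ links.* If $j=J$, then by (ii) it cannot reach $b$. If $j<J$, the claim applies in turn to the $u_{j+1}$ units in the bypass of this unit's link, since each ends where the next begins. The walk thus has at least $u_{j+1}r_{j+1}\ge r_j$ steps.

This proves the claim.

Now take at most $\Delta$ consecutive steps, starting at or before hub $s$. The visited agents are at mutual distance less than $\Delta$, so they miss $U$ or miss $V$. For some $s'\in\{s,s+1\}$, none of them holds the link from hub $s'$ to hub $s'+1$.

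If $J=1$, the position cannot pass hub $s'$. If $J\ge2$, apply the claim to the $u_2$ units bypassing that link. Reaching hub $s'+1$ takes at least $u_2r_2\ge\Delta$ steps, and the position is then exactly that hub. In both cases these steps end at or before hub $s+2$. Splitting the walk into $\lceil T/\Delta\rceil$ such pieces finishes the proof. ∎

## Appendix III: Proof of Theorem 1

*Lower bound.* Take $\varepsilon_0=e^{-60}$, let $T=T_\varepsilon$, and let $\Lambda$ be as in Proposition 2. Put $s=2\lceil T/\Delta\rceil$, and choose $Z$ large enough for Proposition 3.

Apply Lemma 3 to the matrices $M^{-1/2}A_iM^{-1/2}$ and the vector $M^{1/2}y$, with $k^*$ the coordinate of hub $s$. This diagonal rescaling preserves the sparsity patterns, the spaces $E_k$ and the relative errors. The resulting instance satisfies Assumption 1 by Proposition 2.

An event of probability at least $2/3$ must intersect the success event. Propositions 3 and 4, together with $h\ge1$, therefore give
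$$\varepsilon\ge\tfrac14e^{-9(s+1)/h}\ge\tfrac14e^{-27}e^{-18T/\Lambda}.$$
Hence $T\ge\Lambda\log(1/\varepsilon)/36$.

We may always take $\Lambda=\Delta\sqrt\sigma$. If $\Lambda^*/2$ is larger, we may take that value instead. The larger of the two is at least an absolute constant times $\Psi(\Delta,p,\sigma)$.

*Upper bound.* A product by $H$, an average over the agents, and a broadcast each take $O(D)$ rounds. We use the best of three methods.

First, Lemma 1 with $G=H$ and $P=I$ takes $O(D\sqrt\kappa\log(1/\varepsilon))$ rounds.

Second, by Lemma 1 each agent can apply a matrix $X_i$ with $\frac12H_i^{-1}\preceq X_i\preceq\frac32H_i^{-1}$ in $O(\sqrt\kappa)$ rounds. Operator convexity of the inverse and $H\preceq\tau H_i$ give
$$\tfrac12H^{-1}\preceq\tfrac1n\textstyle\sum_iX_i\preceq\tfrac32\tau H^{-1}.$$
With this preconditioner, the cost is $O(\sqrt\tau(D+\sqrt\kappa)\log(1/\varepsilon))$ rounds.

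Third, let $S\ne\emptyset$ and run Algorithm 1. Write its total cost as $t_1\log(1/\varepsilon)$, and let $t_j$ be the cost of $\mathrm{Solve}(v,j,\cdot)$ for $j\ge2$. By Lemmas 1 and 2, there is an absolute constant $C_0\ge1$ with
$$t_j\le C_0\sqrt{\tau\beta_{j+1}/\beta_j}\,(r_j+t_{j+1})\quad(1\le j\le J),\qquad t_{J+1}=1\le r_J.$$
The ratios of the $\beta_j$ telescope, so
$$t_1\le2\sum_{j=1}^JC_0^j\,r_j\sqrt{\tau^j\beta_{j+1}}\le2\max_{1\le j\le J}r_j\sqrt{(4C_0^2\tau)^j\beta_{j+1}}.$$
For the best schedule, this is at most $2\Phi(D,\underline p,4C_0^2\tau)$. ∎

## Appendix IV: Proof of Corollary 1

Part (a) is Theorem 1 with $\Phi=\infty$.

For part (b), note that $p(0)=\underline p(0)=K/n$. The last term of any schedule in the lower bound is at least $\sqrt{\sigma\min\{\sigma,n/K\}}$. The schedule with $J=1$ gives the same order in the upper bound.

For part (c), we have $n/3\le\Delta\le D<n$, so the terms $\Delta\sqrt\kappa$ and $D\sqrt\kappa$ exceed $\sqrt{\kappa\tau}$. Put $\ell=n/K$.

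*Lower bound.* If $K>\sigma$, the claimed order is $n\sqrt\tau$, which Theorem 1 provides. Let $K\le\sigma$, so that $\ell\ge\sigma$. Every placement has $p(r)\le(2r+1)/\ell$. For a schedule from $\Delta$, write $z_j=r_j/\ell$. Then $z_1\ge K/3$ and
$$\min\{\sigma,1/p(r_j)\}\ge\tfrac13\min\{\sigma,1/z_j\}.$$

Let $t\ge1$ be the first index with $z_{t+1}\le1/\sigma$. Up to the factor $1/\sqrt3$, the first $t$ terms of (2) are at least
$$\ell z_j\sigma^{j/2}z_{j+1}^{-1/2}\quad(j<t),\qquad\ell z_t\sigma^{(t+1)/2}.$$
Take their geometric mean with weights $2^{t-j}/(2^t-1)$. The variables $z_2,\dots,z_t$ cancel. Since $\sum_{j=1}^tj2^{t-j}=2^{t+1}-t-2$, the largest term is at least an absolute constant times
$$\ell\sigma\sqrt K\,\big(\sigma^{t-1}/K\big)^{-1/(2^{t+1}-2)}. \tag{10}$$
For $t=1,2,3$, this equals $n\sigma$, $n\sigma^{5/6}K^{-1/3}$ and $n\sigma^{6/7}K^{-3/7}$, respectively. The first value is at least the second.

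For $t\ge3$, increasing $t$ by one at most doubles $\log(\sigma^{t-1}/K)\ge0$ and more than doubles $2^{t+1}-2$. So (10) is nondecreasing for $t\ge3$. This proves the lower bound.

*Upper bound.* We may assume $K\le\tau^{5/6}$, since surplus Newton agents can act as gradient agents. Then $\ell\ge\tau$. Split the line into $K$ intervals of at least $\lfloor\ell\rfloor$ agents. Place one Newton agent in each, and use the intervals as the trees.

For $1/\tau\le z_j\le1$, the radius $r_j=\lfloor z_j\ell\rfloor$ is positive and satisfies $\underline p(r_j)\ge z_j/2$.

If $K\le\tau^{1/4}$, take $J=2$ and $z_2=(K/\tau)^{2/3}$. Up to constants, the two terms of (2) are at most
$$n\sqrt{\tau/z_2}=\ell z_2\tau^{3/2}=n\tau^{5/6}K^{-1/3}.$$

If $K>\tau^{1/4}$, take $J=3$, $z_2=K^{6/7}\tau^{-5/7}$ and $z_3=K^{4/7}\tau^{-8/7}$. Then $1/\tau\le z_3\le z_2\le1$. Up to constants, the three terms are at most
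$$n\sqrt{\tau/z_2}=\ell z_2\tau/\sqrt{z_3}=\ell z_3\tau^2=n\tau^{6/7}K^{-3/7}.$$

In each range, this is the smaller of the two expressions in the statement. Theorem 1 completes the proof. ∎
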